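\documentclass[12pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mta}{\mathbf{A}}
\newcommand{\mtb}{\mathbf{B}}
\newcommand{\mtm}{\mathbf{M}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\PFR}{P_{\mathrm{FR}}}
\newcommand{\PM}{P_{\mathrm{M}}}
\newcommand{\deq}{\triangleq}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\nul}{nul}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{On the full rank probability of non-binary random matrices with few short cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
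The full rank probability is determined up to a factor $e^{O(n/g)}$ for $n\times k$ random matrices over $\F_q$, with $q\geq3$ and $n\leq k$, in which prescribed elements are zero, the others are independent and uniform, and the bipartite graph of the pattern has girth $g$. To this accuracy it equals the probability that the non-zero elements contain a matching of size $n$. Nothing is assumed about degrees or expansion, and a version of the bound holds for every pattern. If the free elements are instead uniform on $\F_q\setminus\{0\}$ and the pattern has such a matching, the full rank probability is at least $e^{-O(n/g)}$, and for fixed $q$ this order is best possible. The proof rests on an inequality, for matrices with independent columns and a random diagonal, that bounds the probability of exact non-singularity by expected ranks of submatrices.
\end{abstract}

\section{Introduction}\label{sn:intro}

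Let $\mtm$ be an $n\times k$ matrix over $\F_q$, $n\leq k$, in which a prescribed set of elements is zero and the others are drawn independently and uniformly. There are two ways for $\mtm$ to lose rank. Its non-zero elements may fail to include $n$ in distinct rows and columns, so that every term of every maximal minor vanishes. Alternatively, non-zero terms may exist and cancel. The first is a matter of percolation on a bipartite graph, while the second depends on the arithmetic of the field. We prove that if $q\geq3$ and the pattern has few short cycles, then cancellation has no effect on the exponential rate of the full rank probability.

We use two distributions. The first is that of Salmond, Grant, Grivell and Chan~\cite{SGGC}.

\begin{definition}
For an $n\times k$ binary matrix $\mtb$, write $\mtm\sim\cU(\mtb,q)$ if the elements of $\mtm$ are independent, uniform on $\F_q$ where $b_{ij}=1$, and zero where $b_{ij}=0$.

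For a matrix $\mta$ over any field $\F$ and a finite subgroup $\Gamma$ of the multiplicative group $\F^*$, write $\mtm\sim\cS(\mta,\Gamma)$ if $\mtm=(\gamma_{ij}a_{ij})$, where the $\gamma_{ij}$ are independent and uniform on $\Gamma$.
\end{definition}

Thus $\Gamma=\F_q^*$ gives uniform non-zero elements, and $\Gamma=\{\pm1\}$ gives random signs.

The \emph{Tanner graph} $G(\mta)$ has a vertex for each row and each column of $\mta$, and an edge for each non-zero element. The \emph{term rank} $\nu(\mta)$ is the size of a maximum matching in this graph. We have $\rank(\mta)\leq\nu(\mta)$, with equality if the non-zero elements are independent indeterminates~\cite{Edmonds}. Hence, for $\mtm\sim\cU(\mtb,q)$,
\begin{equation}\label{eq:upper}
\PFR(\mtm)\deq\Pr(\rank(\mtm)=n)\ \leq\ \Pr(\nu(\mtm)=n)\deq\PM(\mtb,q).
\end{equation}
The right side is the probability that $G(\mtb)$ retains a matching of size $n$ when each edge is erased independently with probability $1/q$. Our aim is to reverse this inequality.

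Earlier work falls into two groups, according to whether the pattern is fixed or random. For a fixed pattern, there are exact formulas for Ferrers boards~\cite{Haglund}, but the number of invertible matrices supported on the Fano plane is already not a polynomial in $q$~\cite{Stembridge}. Kang, Lee and Yu~\cite{KLY} and Jang \emph{et al.}~\cite{JKLY} study patterns that behave asymptotically like the all-one pattern. For fixed $q$ and bounded column weights, $\PFR$ can be estimated numerically by the recent randomised algorithms for counting common bases of two matroids~\cite{ChenLiu,OpenAI}.

For a random Tanner graph with prescribed degrees, Coja-Oghlan \emph{et al.}~\cite{CEGHR} proved a conjecture of Lelarge: the rank agrees up to $o(n)$ with the term rank, which had been computed in~\cite{BLS}. A condition under which such matrices have full rank with high probability is given in~\cite{CGHLMR}. An estimate of the typical rank, however, says little about $\PFR$. For the $n\times n$ triangular pattern the expected number of null vectors is at most $n+1$, so the nullity is typically $O(\log n)$, and yet $\PFR=(1-1/q)^n$.

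The standard lower bound for a fixed pattern is due to Ho \emph{et al.}~\cite{Ho}. If $\nu(\mtb)=n$, then
\begin{equation}\label{eq:ho}
\PFR(\mtm)\geq\left(1-\frac1q\right)^n.
\end{equation}
Salmond \emph{et al.}~\cite{SGGC} improved this by showing that $\PFR$ is monotone in $\mtb$, and then reducing $\mtb$ to all-one diagonal blocks. If $\mtb$ is square and $G(\mtb)$ has no cycle of length four, these blocks are all $1\times1$ and their bound coincides with~\eqref{eq:ho}. The bound given here is strongest for patterns of this kind. For $q\geq3$ it meets the upper bound~\eqref{eq:upper} on the exponential scale as the girth grows.

\section{Main Results}\label{sn:main}

For a vertex $v$ of $G(\mta)$, let $g(v)$ be the length of a shortest cycle through $v$, with $g(v)=\infty$ if there is none. Define
\begin{equation}
\sigma(\mta)\deq\max_{\mu}\sum_{v\text{ covered by }\mu}\frac1{g(v)},
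\end{equation}
where $\mu$ ranges over the matchings of $G(\mta)$. If $\mta$ has $n$ rows and $G(\mta)$ has girth $g$, then $\sigma(\mta)\leq2n/g$. Setting elements to zero cannot increase $\sigma$.

The two bounds are as follows. The longer proofs are deferred to the Appendix.

\begin{theorem}\label{th:nonzero}
There is an absolute constant $C$ with the following property. Let $\mta$ be any matrix over a field $\F$, let $\Gamma$ be a subgroup of $\F^*$ of finite order $m\geq2$, and let $\mtm\sim\cS(\mta,\Gamma)$. Then
\begin{equation}\label{eq:nonzero}
\Pr\big(\rank(\mtm)=\nu(\mta)\big)\geq m^{-C\sigma(\mta)/m}.
\end{equation}
\end{theorem}

\begin{theorem}\label{th:uniform}
Let $q\geq3$, let $\mtb$ be any $n\times k$ binary matrix with $n\leq k$, and let $\mtm\sim\cU(\mtb,q)$. Then, with the same constant $C$,
\begin{equation}\label{eq:uniform}
q^{-2C\sigma(\mtb)/q}\,\PM(\mtb,q)\ \leq\ \PFR(\mtm)\ \leq\ \PM(\mtb,q).
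\end{equation}
\end{theorem}

\begin{proof}
Condition on the binary matrix $\mta$ that records which elements of $\mtm$ are non-zero. Then $\mtm\sim\cS(\mta,\F_q^*)$ and $\sigma(\mta)\leq\sigma(\mtb)$. Apply Theorem~\ref{th:nonzero} with $m=q-1$, and sum over those $\mta$ with $\nu(\mta)=n$.
\end{proof}

Consider a sequence of patterns with $\nu(\mtb)=n$ in which, for each fixed $\ell$, only $o(n)$ vertices lie on cycles of length at most $\ell$. Then $\sigma(\mtb)=o(n)$, and uniformly in $q\geq3$,
\begin{equation}\label{eq:rate}
\frac1n\log\PFR(\mtm)=\frac1n\log\PM(\mtb,q)+o(1).
\end{equation}

The exponent in Theorem~\ref{th:nonzero} has the correct order for a fixed field. Let $\Gamma=\F_q^*$ and let $G(\mta)$ consist of $2n/g$ disjoint cycles of length $g$, so that $\sigma(\mta)=2n/g$. The determinant of each block is a sum of two independent uniform elements of $\F_q^*$. Hence $\PFR(\mtm)=(1-1/m)^{\sigma(\mta)}$, and the exponent in~\eqref{eq:nonzero} is optimal up to a factor $O(\log m)$.

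Theorem~\ref{th:nonzero} is derived from an inequality that makes no reference to cycles. Let $\mtm$ be a random $n\times n$ matrix. Let $\lambda_1,\dots,\lambda_n\geq0$ be random \emph{thresholds} with finite means, independent of each other and of $\mtm$. Given $\vh\in\R^n$, delete row $j$ if $h_j>\lambda_j$, and delete column $j$ if $h_j<-\lambda_j$. Call the result $\mtm_{\vh}$, and put
\begin{equation}
\Delta(\vh)\deq\E\Big[\,\big|\{j:|h_j|\leq\lambda_j\}\big|-\rank(\mtm_{\vh})\Big].
\end{equation}
This compares the number of surviving diagonal positions with the surviving rank, and it may be negative. Write $\ve_j$ for the $j$-th unit vector and $\mathbf{1}$ for the all-one vector.

\begin{theorem}\label{th:reduction}
Let $\mtm$ be a random $n\times n$ matrix over any field, with independent columns $\vx_1,\dots,\vx_n$ that take finitely many values. Suppose that $\Pr(\vx_j\in W)\leq1/2$ for every $j$ and every subspace $W$ not containing $\ve_j$. Then, for any thresholds as above,
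\begin{equation}\label{eq:reduction}
\PFR(\mtm)\geq\exp\left(-4\sum_{j=1}^n\E e^{-\lambda_j}-\sup_{\vh\in\R^n}\int_{-\infty}^{\infty}\Delta(\vh-s\mathbf{1})\,ds\right).
\end{equation}
\end{theorem}

The hypothesis holds for $\cU(\mtb,q)$ whenever $\mtb$ is square with an all-one diagonal, even if $q=2$. As an illustration, suppose that every $r\times r$ principal submatrix has expected nullity at most $\eta r$, for all $r$, where $0<\eta\leq1$. With the constant thresholds $\lambda_j=\log(2/\eta)$, the integral is at most $2\eta n\log(2/\eta)$, and so
\begin{equation}\label{eq:simple}
\PFR(\mtm)\geq\left(\frac{\eta}{2e}\right)^{2\eta n}.
\end{equation}

For a pattern of girth $g$, Theorem~\ref{th:reduction} is applied in two steps.
\begin{enumerate}
\item Using the invariance of rank under scaling of rows and columns, we bound the expected nullity by $O(n/g)$ when the diagonal is non-zero. Inserted in~\eqref{eq:simple}, this gives the exponent $O(n\log g/g)$.
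\item We show that if rows and columns are deleted at rate $\Lambda/g$, then $\Delta$ falls to at most $O(n/(g\Lambda))$, no matter which indices lose a row and which lose a column. Random thresholds then give the exponent $O(n/g)$.
\end{enumerate}

The proof of Theorem~\ref{th:reduction} adapts the capacity method of Gurvits~\cite{Gurvits}, using the Lorentzian polynomials of Br\"and\'en and Huh~\cite{BH}. Anari, Oveis Gharan and Vinzant~\cite{AOV} used log-concavity in a related way to count common bases of two matroids, with a loss exponential in the rank. The thresholds allow the corresponding loss to be made small here. Estimating a count by a randomly weighted optimum follows Barvinok and Samorodnitsky~\cite{BS}. The averaging over deletion rates in Step~2 is related to the random perturbation used in~\cite{CEGHR}.

\section{Discussion}\label{sn:discussion}

The quantity $\PM(\mtb,q)$ is a polynomial in $1/q$ and is non-decreasing in $q$. By~\eqref{eq:rate}, on patterns with few short cycles the exponential rate of $\PFR$ is therefore non-decreasing in $q\geq3$, and the characteristic of the field plays no part in it.

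The gain over~\eqref{eq:ho} can be exponential. Let $G(\mtb)$ be $d$-regular with $d\geq2$, put $p=1-1/q$, and let $K$ be the number of perfect matchings that survive the erasures. The van der Waerden bound (see~\cite{Gurvits}) gives $\E K\geq(pd/e)^n$. Br\'egman's bound~\cite{Bregman} gives $\E K^2\leq(\E[(D!)^{2/D}])^n$, where $D$ is binomial with parameters $d,p$ and the term $D=0$ is read as zero. By Stirling's formula, $\PM\geq(\E K)^2/\E K^2\geq e^{-O(n\log d/d)}$. The lower bound in~\eqref{eq:uniform} is thus $e^{-o(n)}$ as $d$ and $g$ grow, whereas the block-diagonal bound stays at $(1-1/q)^n$.

Theorem~\ref{th:nonzero} remains true if the multipliers $\gamma_{ij}$ on the edges of a forest are held at~$1$, since these can be normalised by scaling rows and columns. It therefore applies to the Edmonds matrix of a single receiver in an acyclic network~\cite{Ho} when all coding coefficients are drawn independently and uniformly from $\F_q^*$, $q\geq3$. The constant elements of that matrix form a matching.

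Several questions remain. The binary case of Theorem~\ref{th:uniform} is not settled here. Our argument needs a non-trivial group $\Gamma$, and Theorem~\ref{th:nonzero} is false without one, since a cycle of ones is singular over $\F_2$. The order $n/g$ has been shown to be optimal for Theorem~\ref{th:nonzero} only; in Theorem~\ref{th:uniform} the zero values break cycles, and the true error may be smaller. We do not know whether the factor $\log m$ in the exponent of~\eqref{eq:nonzero} is needed. Finally, the constant $C$ produced by the proof is large, so the bounds are mainly of asymptotic interest.

\appendix
\section*{Appendix}

The proof of Theorem~\ref{th:reduction} uses four facts from~\cite{BH} about Lorentzian polynomials. These form a class of homogeneous polynomials with non-negative coefficients, which includes the zero polynomial.
\begin{itemize}
\item[(L1)] The basis generating polynomial of a matroid is Lorentzian (Theorem~3.10 of~\cite{BH}).
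\item[(L2)] The class is closed under linear substitutions with non-negative coefficients and under partial derivatives (Theorem~2.10 and Corollary~2.11).
\item[(L3)] The multi-affine part of a Lorentzian polynomial is Lorentzian (Corollary~3.5).
\item[(L4)] A Lorentzian polynomial $f$ satisfies $f\,\partial_i\partial_jf\leq2\,\partial_if\,\partial_jf$ at every point with non-negative coordinates (Proposition~2.19).
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{th:reduction}]
For $I,J\subseteq\{1,\dots,n\}$ with $|I|=|J|$, let $p(I,J)$ be the probability that the vectors $\ve_i$, $i\in I$, and $\vx_j$, $j\notin J$, form a basis. Define
\[
Z_0\deq\sum_{I,J}p(I,J)\prod_{j\notin J}u_j\prod_{i\in I}v_i.
\]
Consider the linear matroid with one element for each $\ve_i$, and one element, represented by $\vx$, for each pair $(j,\vx)$ such that $\vx$ is a possible value of $\vx_j$. In its basis generating polynomial, substitute $v_i$ for the variable of $\ve_i$ and $\Pr(\vx_j=\vx)u_j$ for the variable of $(j,\vx)$. Since the columns are independent, the multi-affine part of the result is $Z_0$. By (L1)--(L3), $Z_0$ is Lorentzian, and so is each
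\[
Z_j\deq\frac{\partial Z_{j-1}}{\partial u_j}\bigg|_{v_j=0},\qquad j=1,\dots,n.
\]
Put $\alpha_j=\E e^{-\lambda_j}$. Let $\kappa_j$ be the infimum of $Z_j/\prod_{i>j}u_i$ over all $u_i>0$ and $v_i=\alpha_i^2u_i$, $i>j$. Then $\kappa_n=Z_n=\PFR(\mtm)$.

We first compare $\kappa_{j-1}$ with $\kappa_j$. Fix positive values of the variables with index greater than $j$, and write
\[
Z_{j-1}=a+bu_j+cv_j+du_jv_j,\qquad b=Z_j.
\]
By (L4) at $u_j=v_j=0$, we have $ad\leq2bc$. If $\ve_j$ completes $n-1$ vectors other than $\vx_j$ to a basis, then by hypothesis $\vx_j$ completes them with conditional probability at least $1/2$. Hence $c\leq2b$, and
\[
\inf_{u>0}\frac{a+bu+c\alpha_j^2u+d\alpha_j^2u^2}{u}
=b+c\alpha_j^2+2\alpha_j\sqrt{ad}
\leq(1+4\alpha_j+2\alpha_j^2)\,b.
\]
It follows that $\kappa_{j-1}\leq e^{4\alpha_j}\kappa_j$, and so
\begin{equation}\label{eq:capacity}
\PFR(\mtm)\geq\kappa_0\exp\Big(-4\sum_j\alpha_j\Big).
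\end{equation}

It remains to bound $\kappa_0$. Write $u_j=e^{h_j}/\alpha_j$ and $v_j=\alpha_je^{h_j}$, so that
\begin{equation}\label{eq:Z}
\frac{Z_0}{u_1\cdots u_n}=\sum_{I,J}p(I,J)\prod_{i\in I}\alpha_ie^{h_i}\prod_{j\in J}\alpha_je^{-h_j}.
\end{equation}
Let $(\lambda_j')$ be an independent copy of $(\lambda_j)$. Give $\vx_j$ the value $h_j+\lambda_j$, and $\ve_j$ the value $h_j-\lambda_j'$. Define the \emph{score} of a basis chosen from these $2n$ vectors to be its total value minus $\sum_j(h_j+\lambda_j)$. By independence, \eqref{eq:Z} is the expectation of the sum of $e^{\text{score}}$ over all such bases. If $\Theta$ is the largest score, Jensen's inequality shows that~\eqref{eq:Z} is at least $e^{\E\Theta}$.

Let $r(s)$ be the rank of the vectors with value greater than $s$. The greedy algorithm finds a basis of largest value, and for every $s$ this basis has exactly $r(s)$ members with value greater than $s$. Therefore
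\[
\Theta=\int_{-\infty}^{\infty}\Big(r(s)-\big|\{j:h_j+\lambda_j>s\}\big|\Big)\,ds.
\]
Put $I_s=\{i:h_i-s>\lambda_i'\}$ and $J_s=\{j:h_j-s<-\lambda_j\}$. Let $\mtm^{(s)}$ be $\mtm$ without the rows $I_s$ and the columns $J_s$. For all but finitely many $s$ we have $r(s)=|I_s|+\rank(\mtm^{(s)})$, and the integrand equals
\[
\rank(\mtm^{(s)})-(n-|I_s|-|J_s|).
\]
For fixed $s$ and $j$, only one of $\lambda_j,\lambda_j'$ matters, according to the sign of $h_j-s$. The expectation of this expression is therefore $-\Delta(\vh-s\mathbf{1})$. The integrand is bounded by $n$ in absolute value and vanishes outside an interval of finite expected length, so Fubini's theorem gives $\E\Theta=-\int\Delta(\vh-s\mathbf{1})\,ds$. Together with~\eqref{eq:capacity}, this proves~\eqref{eq:reduction}.
\end{proof}

The proof of Theorem~\ref{th:nonzero} requires five lemmas. From now on $\mtm\sim\cS(\mta,\Gamma)$, with $|\Gamma|=m\geq2$. Its columns are $\vx_j$, and $\nul(\mtm)$ is the number of columns minus the rank. Let $V_j$ be the coordinate subspace spanned by the $\ve_i$ with $a_{ij}\neq0$. For every subspace $W$,
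\begin{equation}\label{eq:escape}
V_j\not\subseteq W\quad\Longrightarrow\quad\Pr(\vx_j\in W)\leq\frac1m.
\end{equation}
Indeed, choose $\ve_i\in V_j\setminus W$. Given the other elements of $\vx_j$, at most one value of its $i$-th element puts it in $W$.

A \emph{column cover} is a family of weights $w_j\geq0$ such that the columns on each cycle of $G(\mta)$ have total weight at least $1$. A \emph{row cover} is defined likewise. Covers restrict to submatrices. We write $w(S)=\sum_{j\in S}w_j$, and $\Var_j$ for the variance in $\vx_j$ with the other columns fixed. In Lemmas~\ref{lm:variance}--\ref{lm:decay}, $w$ is a column cover. The first lemma is a weighted form of the Efron--Stein inequality.

\begin{lemma}\label{lm:variance}
Let $f(\mtm)$ be a real function that is unchanged when rows and columns are multiplied by elements of $\Gamma$. Then $\Var f\leq\sum_jw_j\,\E\Var_jf$.
\end{lemma}

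\begin{proof}
We use the orthogonal decomposition with respect to the independent columns~\cite[Section~8.3]{ODonnell}. For a set $S$ of columns, put
\[
f_S=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\,\E[f\mid\vx_j,\ j\in S'].
\]
Then $\Var f=\sum_{S\neq\emptyset}\E f_S^2$ and $\E\Var_jf=\sum_{S\ni j}\E f_S^2$.

Suppose that the edges at the columns in $S$ form a forest. Any realisation of these columns can be turned into any other by scaling rows and columns, working outwards from a root in each tree. Such a scaling preserves $f$ and the distribution of the other columns. Hence $\E[f\mid\vx_j,\ j\in S]$ is constant. The same holds for subsets of $S$, so $f_S=0$ unless $S$ is empty. Every other set $S$ contains the columns of a cycle, and so has $w(S)\geq1$. Thus $\Var f\leq\sum_Sw(S)\E f_S^2$, as claimed.
\end{proof}

Call a column \emph{redundant} if it lies in the span of the other columns, and similarly for rows. Let $J^*$ be the set of columns, and $I^*$ the set of rows, that are redundant with probability greater than $3/4$. These two sets are not random. Put
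\[
\pi_j\deq\min\big\{1/m,\ \Pr(\text{column $j$ is redundant})\big\}.
\]

\begin{lemma}\label{lm:likely}
Let $\mtm'$ consist of the columns $J^*$ of $\mtm$, and let $\mtm''$ consist of the rows $I^*$. Then
\begin{align}
\E\nul(\mtm)&\leq\E\nul(\mtm')+8\sum_jw_j\pi_j,\label{eq:cols}\\
\E\nul(\mtm^{\mathsf T})&\leq\E\nul\big((\mtm'')^{\mathsf T}\big)+\frac8m\sum_jw_j.\label{eq:rows}
\end{align}
\end{lemma}

\begin{proof}
Order the columns so that $J^*$ comes first, and let $f_b$ be the indicator that column $b$ lies in the span of the preceding columns. Then $\nul(\mtm)-\nul(\mtm')=\sum_{b\notin J^*}f_b$. For $b\notin J^*$ we have $\E f_b\leq3/4$, and hence $\E f_b\leq4\Var f_b$. By Lemma~\ref{lm:variance},
\begin{equation}\label{eq:greedy}
\E\sum_{b\notin J^*}f_b\leq4\sum_jw_j\,\E\sum_b\Var_jf_b.
\end{equation}
Fix every column except $\vx_j$. For $b\geq j$, let $W_b$ be the span of the first $b$ columns with $\vx_j$ omitted. Let $\tau$ be the least $b\geq j$ with $\vx_j\in W_b$, and $\tau^*$ the least $b\geq j$ with $V_j\subseteq W_b$. Either is $\infty$ if there is no such $b$. The nullity of the first $b$ columns is a constant plus $1[\tau\leq b]$, so $f_b$ is a constant plus $1[\tau=b]$. Since $\tau^*$ does not depend on $\vx_j$,
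\[
\E\sum_b\Var_jf_b\leq\E\sum_b\big(1[\tau=b]-1[\tau^*=b]\big)^2\leq2\Pr(\tau\neq\tau^*).
\]
If $\tau\neq\tau^*$, then $\vx_j$ lies in the largest $W_b$ that does not contain $V_j$. This makes column $j$ redundant, and by~\eqref{eq:escape} it has probability at most $1/m$. So $\Pr(\tau\neq\tau^*)\leq\pi_j$, which proves~\eqref{eq:cols}.

For~\eqref{eq:rows}, order the rows so that $I^*$ comes first, and let $f_b$ indicate that row $b$ lies in the span of the preceding rows. The difference of the two nullities is $\sum_{b\notin I^*}f_b$, and~\eqref{eq:greedy} holds with $I^*$ in place of $J^*$. Again fix every column except $\vx_j$. Let $W_b$ now be spanned by the other columns and the $\ve_i$ with $i>b$. These subspaces decrease with $b$, and the rank of the first $b$ rows is a constant plus $1[\vx_j\notin W_b]$. Let $\tau$ be the least $b$ with $\vx_j\notin W_b$, and $\tau^*$ the least $b$ with $V_j\not\subseteq W_b$. Then $f_b$ is a constant minus $1[\tau=b]$. If $\tau\neq\tau^*$, then $\tau^*$ is finite and $\vx_j\in W_{\tau^*}$. This has probability at most $1/m$, and we conclude as before.
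\end{proof}

\begin{lemma}\label{lm:nullity}
If $G(\mta)$ has a matching that covers every column, then
\begin{align}
\E\nul(\mtm)&\leq\frac{16}m\sum_jw_j,\label{eq:nul1}\\
\E\nul(\mtm)&\leq24\sum_jw_j\pi_j.\label{eq:nul2}
\end{align}
\end{lemma}

\begin{proof}
For~\eqref{eq:nul1}, we may assume by continuity that all weights are positive. Deleting rows cannot decrease the nullity, so we may also assume that $\mta$ is square with non-zero diagonal. We use induction on its size, the empty matrix being trivial.

Suppose that row $j$ and column $j$ are both redundant. Then $\ve_j$ is outside the column space, and this space is spanned by the columns other than $\vx_j$. Any change to the element $(j,j)$ therefore increases the rank. Given the other elements, this can hold for at most one value of the element $(j,j)$. So row $j$ and column $j$ are both redundant with probability at most $1/2$, and it follows that $I^*\cap J^*=\emptyset$.

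Let $S$ be whichever of $I^*$ and $J^*$ has the smaller weight. Then $w(S)\leq\frac12\sum_jw_j$, so $S$ is a proper subset. The nullity on the right side of the corresponding inequality in Lemma~\ref{lm:likely} is at most that of the principal submatrix on $S$. Since $\nul(\mtm)=\nul(\mtm^{\mathsf T})$, the induction hypothesis gives
\[
\E\nul(\mtm)\leq\frac{16}mw(S)+\frac8m\sum_jw_j\leq\frac{16}m\sum_jw_j.
\]

For~\eqref{eq:nul2}, return to the original matrix and apply~\eqref{eq:nul1} to $\mtm'$ in~\eqref{eq:cols}, noting that $\pi_j=1/m$ for $j\in J^*$.
\end{proof}

By~\eqref{eq:nul2}, a large expected nullity forces many redundant columns. Random deletion of columns therefore reduces it quickly.

\begin{lemma}\label{lm:decay}
Suppose that $G(\mta)$ has a matching that covers every column, and let $\Lambda_j\geq0$. Keep column $j$ with probability $e^{-\Lambda_jw_j}$, independently of everything else. The expected nullity of the resulting matrix is at most
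\[
\frac{24}m\sum_jw_je^{-\Lambda_j/24}.
\]
\end{lemma}

\begin{proof}
For $t\geq0$, let $N(t)$ be the expected nullity when column $j$ is kept with probability $\exp(-w_j(\Lambda_j-t)_+)$, where $x_+=\max\{x,0\}$. The function $N$ is bounded, continuous and piecewise smooth, with
\[
N'(t)=\sum_{j:\Lambda_j>t}w_j\Pr(\text{column $j$ is kept and is redundant}).
\]
Applying~\eqref{eq:nul2} for each set of kept columns and averaging gives
\[
N(t)-24N'(t)\leq\frac{24}m\sum_{j:\Lambda_j\leq t}w_j.
\]
Multiply by $e^{-t/24}/24$ and integrate over $t\geq0$. The left side becomes $N(0)$, and the right side becomes the stated bound.
\end{proof}

Theorem~\ref{th:reduction} requires rows and columns to be deleted simultaneously. We separate the two kinds of deletion by the Dulmage--Mendelsohn decomposition~\cite{DM},~\cite[Chapters~3 and~4]{LP}. This partitions the vertices of a Tanner graph into a \emph{wide part}, a \emph{tall part} and a number of \emph{square parts}. The wide part consists of the columns missed by some maximum matching, together with their neighbours. The tall part consists of the rows missed by some maximum matching, together with their neighbours. The decomposition has the following properties.
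\begin{itemize}
\item[(D1)] Every maximum matching uses only edges inside parts. It covers all rows of the wide part, all columns of the tall part, and all vertices of the square parts.
\item[(D2)] The parts can be ordered so that they are the diagonal blocks of a block-triangular matrix. Hence the rank is at least the sum of the ranks of these blocks, and this remains true after deleting rows and columns.
\item[(D3)] If any one row and any one column are removed from a square part, the remainder of that part has a perfect matching.
\end{itemize}

\begin{lemma}\label{lm:mixed}
Let $\mta$ be $n\times n$ with non-zero diagonal, and let $w_1,\dots,w_n\in(0,1/112]$ form both a row cover and a column cover. Let $X,Y$ partition $\{1,\dots,n\}$, and let $\Lambda_j\geq0$. For a set $T$ of indices, let $\mtm_T$ be $\mtm$ without the rows $T\cap X$ and the columns $T\cap Y$, and put
\[
\Phi(T)\deq n-|T|-\rank(\mtm_T).
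\]
If $T$ contains each $j$ with probability $1-e^{-\Lambda_jw_j}$, independently of everything else, then
\[
\E\Phi(T)\leq\frac{C_0}m\sum_j\frac{w_j}{1+\Lambda_j},
\]
where $C_0$ is an absolute constant.
\end{lemma}

\begin{proof}
Deleting a row or a column lowers the rank by at most one, so $\Phi$ is non-increasing in $T$. We may therefore replace $T$ by a subset, which we build in two rounds.

Let $\theta_X,\theta_Y$ be independent and uniform on $[1/4,1/2]$. Write $\theta_j=\theta_X$ for $j\in X$, and $\theta_j=\theta_Y$ for $j\in Y$. Given these, put $j$ in $T_1$ with probability $1-e^{-\theta_j\Lambda_jw_j}$ and in $T_2$ with probability $1-e^{-\Lambda_jw_j/2}$, all independently. We can couple so that $T_1\cup T_2\subseteq T$.

Let $G_1=G(\mtm_{T_1})$. This graph depends on $T_1$ but not on the multipliers $\gamma_{ij}$. Let $\nu_1$ be the size of its maximum matchings. The surviving diagonal is a matching, so
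\[
\xi\deq\nu_1-(n-|T_1|)\geq0.
\]
Take the Dulmage--Mendelsohn decomposition of $G_1$. From $T_2$ retain only those $j\in X$ whose row is in the wide part, and those $j\in Y$ whose column is in the tall part. These indices are not in $T_1$. After the corresponding deletions, let $N_{\mathrm w}$ be the nullity of the transpose of the wide block, $N_{\mathrm t}$ the nullity of the tall block, and $N_{\mathrm s}$ the sum of the nullities of the square blocks. By (D1) and (D2),
\begin{equation}\label{eq:split}
\Phi(T)\leq-\xi+N_{\mathrm w}+N_{\mathrm t}+N_{\mathrm s}.
\end{equation}

\smallskip\noindent\emph{(a) Good and bad indices.}
Call $j\in X$ \emph{bad} if column $j$ is covered by every maximum matching of $G(\mtm_{T_1\cup\{j\}})$. Call $j\in Y$ bad if row $j$ is covered by every maximum matching of that graph. The other indices are \emph{good}. Let $\mathcal B$ be the set of bad indices.

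Augmenting the surviving diagonal gives a maximum matching of $G_1$ that covers all rows and columns with index outside $T_1$. It must also cover the columns in $\mathcal B\cap T_1\cap X$ and the rows in $\mathcal B\cap T_1\cap Y$. Each of these two sets therefore has at most $\xi$ members. Given $\theta_X$ and $\theta_Y$, the events $j\in\mathcal B$ and $j\in T_1$ are independent. Hence
\begin{equation}\label{eq:gain}
\E\xi\geq\frac12\sum_j\big(1-e^{-\Lambda_jw_j/4}\big)\Pr(j\in\mathcal B).
\end{equation}

Now let $j\in X$ be good. If $j\in T_1$, then row $j$ is absent and column $j$ is in the wide part. If $j\notin T_1$, then $G_1$ without row $j$ has a maximum matching that misses column $j$. Adding the edge $(j,j)$ gives a maximum matching of $G_1$. By (D1), row $j$ and column $j$ lie in the same part. Moreover, deleting row $j$ lowers the matching number, so this part is not the tall part. The same reasoning applies to $Y$, with rows and columns exchanged. We conclude that:
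\begin{itemize}
\item a good index in $X$ has no vertex in the tall part;
\item a good index in $Y$ has no vertex in the wide part;
\item a good index with a vertex in a square part has both its row and its column in that part.
\end{itemize}

\smallskip\noindent\emph{(b) The wide and tall blocks.}
Condition on $T_1$. Apply Lemma~\ref{lm:decay} to the tall block, with parameter $\Lambda_j/2$ for its columns in $Y$, and parameter $0$ for its columns in $X$, all of which are bad. Treat the transpose of the wide block in the same way. This gives
\begin{equation}\label{eq:widetall}
\E(N_{\mathrm w}+N_{\mathrm t})\leq\frac{24}m\Big(\E w(\mathcal B)+\sum_jw_je^{-\Lambda_j/48}\Big).
\end{equation}

\smallskip\noindent\emph{(c) The square blocks.}
For a square part $Q$, let $\rho(Q)$ be the sum of $\Lambda_iw_i$ over the good indices $i$ in $Q$. Put $\rho_j=\rho(Q)$ if $j$ is good and lies in a square part $Q$, and $\rho_j=0$ otherwise. We claim that $\E\rho_j\leq8$.

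Let $E_j$ be the event that column $j$ is present and lies in the wide part. If the non-zero elements are replaced by independent indeterminates, $E_j$ says that column $j$ is redundant. It is therefore preserved when an index of $X$ is added to $T_1$. Suppose that $j$ and $i\in X$ are good indices in the same square part, possibly equal. Then $i\notin T_1$ and $E_j$ fails, but by (D1) and (D3), $E_j$ holds once $i$ is added to $T_1$. Differentiating the product measure (the Margulis--Russo formula) gives
\[
\frac{\partial\Pr(E_j)}{\partial\theta_X}=\sum_{i\in X}\Lambda_iw_i\Pr\big(E_j\text{ fails for $T_1$ and holds for }T_1\cup\{i\}\big),
\]
where the probabilities are conditional on $\theta_X,\theta_Y$. This is at least the conditional expectation of the part of $\rho_j$ that comes from $X$. The average of the left side over $\theta_X\in[1/4,1/2]$ is at most $4$. The part that comes from $Y$ is bounded in the same way, using the event that row $j$ is present and lies in the tall part. This proves the claim, and Markov's inequality gives
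\[
\Pr(\Lambda_j\leq2\rho_j)\leq\min\{1,16/\Lambda_j\}.
\]

In a square part $Q$, the good columns with $\Lambda_j>2\rho(Q)$ have total weight at most $1/2$. Giving them weight zero and doubling all other weights therefore produces a column cover of $Q$. Applying~\eqref{eq:nul1} with this cover, conditionally on $T_1$, we obtain
\begin{equation}\label{eq:square}
\E N_{\mathrm s}\leq\frac{32}m\Big(\E w(\mathcal B)+\sum_jw_j\min\{1,16/\Lambda_j\}\Big).
\end{equation}

\smallskip\noindent\emph{(d) Conclusion.}
Substitute \eqref{eq:gain}--\eqref{eq:square} into~\eqref{eq:split}. The coefficient of $\Pr(j\in\mathcal B)$ is
\[
\frac{56w_j}m-\frac12\big(1-e^{-\Lambda_jw_j/4}\big).
\]
Since $m\geq2$, $w_j\leq1/112$ and $1-e^{-x}\geq\frac12\min\{x,1\}$, this is at most zero when $\Lambda_j\geq448$. Hence
\[
\E\Phi(T)\leq\frac1m\sum_jw_j\Big(56\cdot1[\Lambda_j<448]+24e^{-\Lambda_j/48}+32\min\{1,16/\Lambda_j\}\Big),
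\]
and the bracket is at most $C_0/(1+\Lambda_j)$ for an absolute constant $C_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:nonzero}]
Fix a maximum matching of $G(\mta)$. Pass to the square submatrix on its rows and columns, permuted so that the matching is the diagonal. It suffices to bound the probability $P$ that this submatrix is non-singular. For $\varepsilon>0$, put
\[
w_j=\varepsilon+\frac2{g(\text{row }j)}+\frac2{g(\text{column }j)}.
\]
A cycle of length $2\ell$ has $\ell$ rows and $\ell$ columns, each of weight at least $1/\ell$. So $w$ is both a row cover and a column cover, and $\sum_jw_j\leq2\sigma(\mta)+\varepsilon\nu(\mta)$.

If the minor complementary to the element $(j,j)$ is non-zero, then at most one value of that element makes the determinant vanish. We may therefore remove row $j$ and column $j$ at the cost of a factor $1-1/m\geq e^{-2/m}$. Do this for every $j$ with $w_j>1/112$. Each such factor is at least $e^{-224w_j/m}$.

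By~\eqref{eq:escape}, Theorem~\ref{th:reduction} applies to the remaining matrix. Choose the thresholds so that
\[
\Pr(\lambda_j\geq t)=\exp\big(-w_j(t-\log m)_+^2\big),\qquad t\geq0.
\]
They have finite means, and
\[
\E e^{-\lambda_j}=\int_0^\infty e^{-t}\Pr(\lambda_j<t)\,dt
\leq w_j\int_0^\infty e^{-t}(t-\log m)_+^2\,dt=\frac{2w_j}m.
\]
The quantity $\Delta(\vh-s\mathbf{1})$ equals $\E\Phi(T)$ in Lemma~\ref{lm:mixed}, with $X=\{j:h_j\geq s\}$ and $\Lambda_j=(|h_j-s|-\log m)_+^2$. For every $\vh$, that lemma gives
\begin{align*}
\int_{-\infty}^{\infty}\Delta(\vh-s\mathbf{1})\,ds
&\leq\frac{C_0}m\sum_jw_j\int_{-\infty}^{\infty}\frac{ds}{1+(|h_j-s|-\log m)_+^2}\\
&=\frac{C_0(2\log m+\pi)}m\sum_jw_j.
\end{align*}
Combining~\eqref{eq:reduction} with the cost of the removed indices, and letting $\varepsilon\to0$, we obtain
\[
\log P\geq-\frac{224+C_0(2\log m+\pi)}m\cdot2\sigma(\mta).
\]
Since $\log m\geq\log2$, this proves~\eqref{eq:nonzero}.
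\end{proof}

\end{document}
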